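# Minimal penalties for strongly consistent intensity model selection under second-order assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian information criterion for the intensity function of a point process, and its composite likelihood version, charge $\log N$ per effective parameter, where $N$ is the number of points. We determine which penalties select the true model eventually, almost surely, when only second moments are controlled. We assume a correctly specified log-linear intensity with finitely many bounded covariates, stationarity in time, cubic windows in dimension $d\ge2$, and score variances of the order of the volume. The answer is an integral test. The critical penalty is $(\log N)^2$ under infill asymptotics, $(\log N)^3$ under increasing domain asymptotics, and $(\log N)^5$ when timespan and window vary freely. Necessity is proved for periodic covariates, which is no restriction under infill. The counterexamples have exactly the intensity and pair correlation function of a Poisson process and obey the central limit theorem. A second integral test covers arbitrary selection rules. It shows that no rule matching the sensitivity of the Bayesian criterion, uniformly over processes with the Poisson pair correlation function, is strongly consistent for all of them.

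**Keywords:** Bayesian information criterion, composite likelihood, inhomogeneous point process, pairwise independence, strong consistency.

## 1 Introduction

A regression model for the intensity function is commonly fitted by the Poisson likelihood even when the data are not Poisson. Inference then requires only the intensity and the pair correlation function. Choiruddin, Coeurjolly and Waagepetersen (2020) develop model selection in this spirit. They identify the number of points $N$ as the sample size in the Bayesian information criterion (BIC). Following Gao and Song (2010), they also define a composite version (CBIC), in which dependence enters through an effective number of parameters. Their framework treats infill asymptotics, increasing domain asymptotics and combinations of the two through a single quantity, the product $\tau$ of timespan and window volume.

We ask how far the factor $\log N$ can be improved. Consistency in probability, studied for composite likelihoods by Ng and Joe (2014), does not distinguish between slowly diverging penalties. Almost sure, or strong, consistency does. When the score obeys a law of the iterated logarithm, a penalty of order $\log\log N$ suffices (Hannan and Quinn, 1979; Nishii, 1988; Sin and White, 1996). That law, however, is not a consequence of second-order properties.

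In this paper we solve the problem under second-order assumptions. We consider correctly specified models, time-stationary processes and cubic windows, and take periodic covariates for the lower bounds. The penalty $(\log N)^a$ is strongly consistent for all such processes exactly when $a>\gamma$. Some selection rule is strongly consistent and uniformly detects coefficients of order $\{(\log\tau)^a/\tau\}^{1/2}$ exactly when $a>\gamma'$. The exponents are as follows.

| | infill | increasing domain | double |
|---|---|---|---|
| $\gamma$ (information criteria) | 2 | 3 | 5 |
| $\gamma'$ (arbitrary rules) | 1 | 1 | 2 |

Thus no method achieves the Hannan–Quinn improvement on this class. BIC and CBIC, for which $a=1$, already fail, and the penalty needed depends on how $\tau$ grows.

These results rest on sharp strong laws. For sums of $n$ orthonormal variables, the Rademacher–Menshov theorem gives the rate $\sqrt n(\log n)^{3/2}$ up to iterated logarithms. This rate is optimal in that class; see Kashin and Saakyan (1989), and Gaposhkin (1982) for wide-sense stationary processes. An exact criterion of the same kind for lacunary averages appears in arXiv:2612.24099. For strictly stationary sequences whose sums have variance $O(n)$, Cuny (2011, Theorem 4.5) improves the rate to $\sqrt n\log n(\log\log n)^{b/2}$ for any $b>1$.

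Our upper bounds with exponents 2 and 3 are therefore essentially known. What is new, to our knowledge, is the exponent 5, the matching strictly stationary examples in all three regimes, and the theorem on arbitrary rules. In particular, we show that Cuny's condition $b>1$ is sharp, and that his improvement has no analogue for cubes in dimension two or more.

Section 2 fixes the setting. Section 3 treats estimation, Section 4 information criteria and Section 5 arbitrary rules. Section 6 discusses the scope of the results. The proofs are in Appendices A–E.

## 2 Intensity model selection

Let $d\ge2$ and let $\mathbf X$ be a point process on $\mathbb Z\times\mathbb R^d$. A point $(i,u)$ is an event at location $u$ in period $i$. For a pair $n=(\theta,r)$ of positive integers we observe periods $1,\dots,\theta$ in the window $W_n=[0,r]^d$. Let $\mathbf X_n$ be the pooled locations, $N_n$ their number, and $\tau_n=\theta r^d$.

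An asymptotic regime is one of the following sets $\mathcal N$ of pairs:

- *infill*: $r=1$;
- *increasing domain*: $\theta=1$;
- *double*: all pairs.

Limits are taken as $\tau_n\to\infty$ in $\mathcal N$, and "eventually" means for all but finitely many $n\in\mathcal N$. Equivalently, $\mathcal N$ is listed as a sequence with $\tau_n$ non-decreasing. The exponents $\gamma$ and $\gamma'$ are those of the table.

Let $\mathbf z=(1,z_1,\dots,z_p)^\top$ be covariates on $\mathbb R^d$ and put $\rho(u;\beta)=\exp\{\beta^\top\mathbf z(u)\}$. The intensity in each period is $\rho(\cdot\,;\beta^*)$. For $I\subseteq\{1,\dots,p\}$, model $I$ keeps the intercept and the covariates in $I$. The true model is $I^*=\{k\ge1:\beta_k^*\ne0\}$.

For $t=(t_0,\dots,t_d)\in\mathbb Z^{d+1}$, *cell* $t$ is $\{t_0\}\times\prod_{i=1}^d(t_i-1,t_i]$. We write $Y_t$ for the pattern in this cell, translated to $U=(0,1]^d$. The observed cells form the box $R_n=\prod_{i=0}^d\{1,\dots,n_i\}$, where $n_0=\theta$ and $n_1=\dots=n_d=r$.

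## 3 Estimation of the intensity function

### 3.1 The Poisson likelihood function

The Poisson log-likelihood is
$$\ell_n(\beta)=\sum_{u\in\mathbf X_n}\beta^\top\mathbf z(u)-\theta\int_{W_n}\rho(u;\beta)\,du .$$
Let $\hat\ell_{I,n}$ be its supremum over model $I$, and $\hat\beta_n$ its maximizer in the full model.

For a finite set $B$ of cells, let $\mathbf e(B)$ be the sum of $\mathbf z(u)$ over the points in these cells, minus its expectation. The score at $\beta^*$ is $\mathbf e_n=\mathbf e(R_n)$. Its variance and the sensitivity matrix are
$$\Sigma_n=\operatorname{Var}\mathbf e_n,\qquad \mathbf S_n=\theta\int_{W_n}\mathbf z(u)\mathbf z(u)^\top\rho(u;\beta^*)\,du .$$

### 3.2 Framework and almost sure rates

Write $\nu_{\min}$ for the smallest eigenvalue. We use the following conditions.

- **[A1]** $\mathbf z$ is measurable and bounded, and $\inf_{r\in\mathbb N}\nu_{\min}\big(r^{-d}\int_{[0,r]^d}\mathbf z\mathbf z^\top\big)>0$.
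- **[A2]** $\mathbf X$ has intensity $\rho(\cdot\,;\beta^*)$ with $\|\beta^*\|\le K$, and its law is invariant under time shifts.
- **[A3]** $\mathbb E\|\mathbf e(B)\|^2\le K|B|$ for all finite $B$, and $\nu_{\min}(\Sigma_n)\ge\tau_n/K$ for all $n$.
- **[A4]** $\mathbf z$ has period one in each coordinate.

Condition A1 is assumed throughout. Let $\mathcal P(K)$ be the class of processes satisfying A2–A3 for some $\beta^*$, and let $\mathcal P=\bigcup_K\mathcal P(K)$. The first part of A3 holds if the space-time pair correlation function $g$ satisfies $\sup_{x}\int|g(x,y)-1|\,dy<\infty$. Condition A4 is used only for lower bounds. Under infill it is no restriction, since only the values of $\mathbf z$ on $U$ matter.

Under A4, call the law $Q$ of a point pattern $Y$ on $U$ *admissible* if it has intensity $\rho(\cdot\,;\beta^*)$ and $\sum_{u\in Y}\mathbf z(u)$ has a finite, positive definite variance $\Sigma_Q$. We call $\mathbf X$ a *$Q$-process* if the field $(Y_t)$ is strictly stationary, mixing in the sense of ergodic theory, and pairwise independent with marginal law $Q$. Then $\operatorname{Var}\mathbf e(B)=|B|\Sigma_Q$, so $\mathbf X\in\mathcal P$. Our examples will also satisfy
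$$\tau_n^{-1/2}\mathbf e_n\to N(0,\Sigma_Q)\quad\text{in distribution}.\tag{1}$$

A *penalty function* is a non-decreasing $\varphi:[0,\infty)\to(0,\infty)$ with $\varphi(x)\to\infty$ and $\varphi(x)=o(x)$. Only its values at large arguments matter. Put
$$J_a(\varphi)=\int_2^\infty\frac{(\log x)^{a-1}}{x\,\varphi(x)}\,dx .$$

The following result is proved in Appendices A–C.

**Theorem 1.** *Fix a regime and a penalty function $\varphi$.*

*(i) If $J_\gamma(\varphi)<\infty$, then for every $\mathbf X\in\mathcal P$, almost surely,*
$$\|\mathbf e_n\|^2=o\{\tau_n\varphi(\tau_n)\}\quad\text{and}\quad\|\hat\beta_n-\beta^*\|^2=o\{\varphi(\tau_n)/\tau_n\}.$$

*(ii) Assume A4 and $J_\gamma(\varphi)=\infty$. For every admissible $Q$ and every non-zero $v\in\mathbb R^{p+1}$ there is a $Q$-process satisfying (1) for which, almost surely,*
$$\limsup\frac{(v^\top\mathbf e_n)^2}{\tau_n\varphi(\tau_n^2)}=\infty\quad\text{and}\quad\limsup\frac{\tau_n\|\hat\beta_n-\beta^*\|^2}{\varphi(\tau_n)}=\infty .$$

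By (i) and (1), the processes in (ii) satisfy the strong law, the variance bound and the central limit theorem that Choiruddin et al. (2020) assume as conditions C4, C6 and C7.

**Example 1.** If $Q$ is Poisson, a $Q$-process has $g\equiv1$, and on any two cells it is exactly a Poisson process. Alternatively, let $Q$ be the Poisson cluster process of Choiruddin et al. (2020, Example 1), with unit parent intensity and dispersal density $k_0$. Under infill, $\mathbf X_n$ then has pair correlation function $1+(k_0*k_0)(u-u')/\theta$ for every $\theta$, exactly as in that example.

**Remark 1.** Take $Q$ Poisson and $v=(1,0,\dots,0)^\top$. Under infill we obtain a strictly stationary, pairwise independent sequence of Poisson variables whose centred sums $S_n$ satisfy
$$\limsup\frac{|S_n|}{\sqrt n\,\log n\,(\log\log n)^{1/2}}=\infty\quad\text{almost surely}.$$
Hence the rate of Cuny (2011) fails at $b=1$. The increasing domain case gives a strictly stationary field whose sums over cubes need the full Rademacher–Menshov factor $(\log\tau)^{3/2}$.

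## 4 Bayesian information criteria

Consider the criteria
$$\mathrm{IC}_{I,n}=-2\hat\ell_{I,n}+q_{I,n}\,\varphi(N_n).\tag{2}$$
We allow two choices of weights. The first is $q_{I,n}=|I|+1$. The second is the effective degrees of freedom $q_{I,n}=\operatorname{trace}(\mathbf S_{I,n}^{-1}\Sigma_{I,n})$, formed from the sensitivity and the score variance of model $I$ at the maximizer of $\mathbb E\ell_n$ over that model. With $\varphi=\log$ these choices give BIC and CBIC.

A criterion is *strongly consistent* if, almost surely, $I^*$ is eventually its unique minimizer. The next result is proved in Appendix D.

**Theorem 2.** *Fix a regime, a penalty function $\varphi$ and either choice of weights.*

*(i) If $J_\gamma(\varphi)<\infty$, then (2) is strongly consistent for every $\mathbf X\in\mathcal P$.*

*(ii) Assume A4 and $J_\gamma(\varphi)=\infty$, and let $\beta_k^*=0$ for some $k\ge1$. For every admissible $Q$ there is a $Q$-process satisfying (1) for which, almost surely, $\mathrm{IC}_{I^*\cup\{k\},n}<\mathrm{IC}_{I^*,n}$ for infinitely many $n$.*

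For instance, under A4 the penalty $(\log N)^\gamma(\log\log N)^b$ is strongly consistent on $\mathcal P$ if and only if $b>1$. The failure of CBIC is not caused by estimating the effective degrees of freedom, since their exact values are used here.

## 5 Arbitrary selection rules

A *selection rule* is a family of random sets $\hat I_n\subseteq\{1,\dots,p\}$, each a measurable function of $(Y_t)_{t\in R_n}$. It is strongly consistent if $\hat I_n=I^*$ eventually, almost surely.

The benefit of a small penalty is that weak effects are detected, and this notion extends to any rule. We say that a rule has *sensitivity $\varphi$* on a class of processes if, for some $M>0$,
$$\sup\mathrm P(k\notin\hat I_n)\to0 .$$
Here the supremum is over the processes in the class and the indices $k\ge1$ with $|\beta_k^*|\ge M\{\varphi(\tau_n)/\tau_n\}^{1/2}$. BIC and CBIC have sensitivity $\log$ on each $\mathcal P(K)$. This fact and the following theorem are proved in Appendix E.

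**Theorem 3.** *Fix a regime and a penalty function $\varphi$.*

*(i) Suppose $J_{\gamma'}(\varphi)<\infty$. Obtain $n'$ from $n$ by rounding $\theta$ and $r$ down to powers of two, and let $\hat I_n$ minimize $-2\hat\ell_{I,n'}+(|I|+1)\varphi(\tau_{n'})$. This rule is strongly consistent on $\mathcal P$ and has sensitivity $\varphi$ on each $\mathcal P(K)$.*

*(ii) Assume A4 and $J_{\gamma'}(\varphi)=\infty$. Fix $\beta^*$ with $\beta_k^*=0$ for some $k\ge1$, and let $Q$ be the corresponding Poisson law. Suppose a rule has sensitivity $\varphi$ on the processes in $\mathcal P$ that have $g\equiv1$ and parameter within distance one of $\beta^*$. Then there is a $Q$-process satisfying (1) for which, almost surely, $k\in\hat I_n$ for infinitely many $n$.*

The lower bound therefore holds even if the pair correlation function is known. Comparison with Theorem 2 shows that recomputing a criterion at every $n$ costs a factor $(\log N)^{\gamma-\gamma'}$ in the critical penalty.

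## 6 Discussion

Under second-order assumptions, $\log N$ has a frequentist meaning. In the infill and increasing domain regimes it is the critical order for the best possible rule, and it falls just on the inconsistent side. Information criteria require larger penalties, which differ between the regimes.

These findings concern almost sure behaviour. Every criterion (2) is consistent in probability on $\mathcal P$, as shown in Appendix D. Bounds on higher moments restore the strong consistency of BIC and CBIC (Remark 2), but such bounds cannot be read from the pair correlation function. The exponent 5 refers to the whole family of pairs $(\theta,r)$, along which neither coordinate is monotone. Our examples are invariant under integer shifts only, and we make no claim about their strong mixing coefficients. Misspecified intensities, growing numbers of covariates and estimated degrees of freedom are not treated.

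## Appendix A. Proof of Theorem 1(i)

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. In this appendix they depend only on $\mathbf z$, $d$ and $K$.

**Likelihood bounds.** We have $\ell_n(\beta^*+x)-\ell_n(\beta^*)=x^\top\mathbf e_n-\tau_nD_n(x)$, where
$$D_n(x)=r^{-d}\int_{W_n}\rho(u;\beta^*)\big[\exp\{x^\top\mathbf z(u)\}-1-x^\top\mathbf z(u)\big]\,du .$$
The function $D_n$ is convex, and it vanishes at zero together with its gradient. By A1, on the unit ball its Hessian has eigenvalues in $[c,C]$ and its third derivatives are bounded by $C$. Hence
$$\ell_n(\beta^*+x)-\ell_n(\beta^*)\le\|x\|\big\{\|\mathbf e_n\|-c\tau_n\min(\|x\|,1)\big\}.\tag{3}$$

Suppose that $\|\mathbf e_n\|/\tau_n$ is small enough and that $I\supseteq I^*$. By (3), the maximizer in model $I$ exists and lies within $C\|\mathbf e_n\|/\tau_n$ of $\beta^*$. Taylor expansion gives
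$$2\{\hat\ell_{I,n}-\ell_n(\beta^*)\}=\|\Pi_I\mathbf S_n^{-1/2}\mathbf e_n\|^2+O(\|\mathbf e_n\|^3/\tau_n^2).\tag{4}$$
Here $\Pi_I$ is the orthogonal projection onto the image under $\mathbf S_n^{1/2}$ of the parameter space of model $I$. Moreover $\mathbf e_n=\tau_n\nabla D_n(\hat\beta_n-\beta^*)$, so that
$$c\|\mathbf e_n\|\le\tau_n\|\hat\beta_n-\beta^*\|\le C\|\mathbf e_n\|.\tag{5}$$

**A maximal inequality.** We combine dyadic chaining with a weak-type bound at each level, in the manner of Cuny (2017, Proposition 4.1). For $i,j\ge0$ let $\Gamma_{ij}$ be the maximum of $\|\mathbf e_n\|^2/\tau_n$ over $\theta\le2^i$ and $2^{j-1}<r\le2^j$. We claim that
$$\mathrm P(\Gamma_{ij}>y)\le2^{d+2}K(i+1)^2(j+1)^2/y.\tag{6}$$

For $0\le a\le i$, $0\le b\le j$, $k\ge1$ and $1\le l\le2^{j-b}$, let $B_{abkl}$ be the set of cells with positive coordinates such that
$$(k-1)2^a<t_0\le k2^a,\qquad(l-1)2^b<\max(t_1,\dots,t_d)\le l2^b .$$
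Put
$$\zeta_{abk}=2^{-a-jd}\sum_l\|\mathbf e(B_{abkl})\|^2,\qquad Z_{ab}=\sup_k(\zeta_{abk}/k)^{1/2}.$$
By A3, $\mathbb E\zeta_{abk}\le K$. By A2, the law of $\zeta_{abk}$ does not depend on $k$. Therefore
$$\mathrm P(Z_{ab}>x)\le\sum_{k\ge1}\mathrm P(\zeta_{ab1}>kx^2)\le K/x^2 .$$

The binary expansions of $\theta$ and $r$ partition $R_n$ into sets $B_{abkl}$. There is at most one for each $(a,b)$, and each has $k2^a\le\theta$. Since $2^{jd}\le2^dr^d$, it follows that $\Gamma_{ij}\le2^d(\sum_{a,b}Z_{ab})^2$. With $L=(i+1)(j+1)$, Markov's inequality gives
$$\mathrm P\Big(\sum_{a,b}Z_{ab}>x\Big)\le\frac2x\sum_{a,b}\mathbb E\Big(Z_{ab}-\frac x{2L}\Big)_+\le\frac{4KL^2}{x^2}.$$
This proves (6).

**Conclusion.** In the three regimes, the maximum of $\|\mathbf e_n\|^2/\tau_n$ over $\tau_n\le2^i$ is at most $\Gamma_{i0}$, $\max_{j\le i}\Gamma_{0j}$ and $\max_{j\le i}\Gamma_{ij}$ respectively. For $i\ge1$ it therefore exceeds $y$ with probability at most $Ci^\gamma/y$.

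Take $i=2^{k+1}$ and $y=\varepsilon\varphi(2^{2^k})$, with $\varepsilon>0$ arbitrary. By monotonicity of $\varphi$,
$$\sum_{k\ge1}2^{k\gamma}/\varphi(2^{2^k})\le CJ_\gamma(\varphi)<\infty .$$
The Borel–Cantelli lemma, applied to the ranges $2^{2^k}<\tau_n\le2^{2^{k+1}}$, gives the first assertion. The second follows from (5). ∎

**Remark 2.** Suppose in addition that $\mathbb E\|\mathbf e(B)\|^q\le K|B|^{q/2}$ for some $q>2$ and all finite $B$. The usual chaining argument (cf. Serfling, 1970) then applies. With $V=2^{i+jd}$, the sets $B_{abkl}$ with $k\le2^{i-a}$ partition a box of size $V$ into pieces of size at most $d\,2^{-(i-a)-(j-b)}V$. Hence $\max_{k,l}\|\mathbf e(B_{abkl})\|$ has $L^q$ norm $O\{V^{1/2}2^{-(i-a+j-b)(1/2-1/q)}\}$.

Summing over $(a,b)$, the maximum of $\|\mathbf e_n\|^2/\tau_n$ over $2^{i-1}<\theta\le2^i$ and $2^{j-1}<r\le2^j$ exceeds $y$ with probability $O(y^{-q/2})$. Thus $\|\mathbf e_n\|^2=o(\tau_n\log\tau_n)$ almost surely in the first two regimes, and also in the third if $q>4$. In these cases Appendix D shows that BIC and CBIC are strongly consistent.

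## Appendix B. Construction of pairwise independent processes

We superpose rare pulses at many scales and then cancel their correlations exactly. Cell constructions that imitate Poisson second moments go back to Baddeley and Silverman (1984). Janson (1988) gives stationary pairwise independent sequences for which the central limit theorem fails. Here that theorem is preserved.

Call direction $i\in\{0,\dots,d\}$ *growing* if $n_i$ is unbounded on $\mathcal N$. A *shape* is a finitely supported tensor product $F$ on $\mathbb Z^{d+1}$ whose factor is odd in each growing direction and is the indicator of $\{0\}$ in the others. Write $\hat F(\omega)=\sum_tF(t)\exp(\mathrm i\,t\cdot\omega)$. Spectral densities are normalized in the same way.

A *layer* with parameters $(F,h,\nu)$ is defined as follows. Mark the sites $s\in\mathbb Z^{d+1}$ independently with probability $\nu$, and give them independent symmetric signs $\sigma_s$. Retain a marked site $s$ if $s+\operatorname{supp}F$ is disjoint from $s'+\operatorname{supp}F$ for every other marked site $s'$. The layer is the field
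$$t\mapsto h\sum_{s\text{ retained}}\sigma_sF(t-s),$$
and we call its terms *pulses*. It is centred, stationary and bounded by $h\|F\|_\infty$. Because of the signs, its spectral density is $\nu'h^2|\hat F|^2$, where $\nu'\le\nu$ is the probability that a given site is marked and retained.

We use countably many independent layers $m^{(j)}$ whose parameters satisfy
$$\sum_jh_j\|F_j\|_\infty<\infty,\qquad\sup_\omega\sum_j|\hat F_j(\omega)|^2<\infty,\qquad\nu_jh_j^2\to0.\tag{7}$$

**Lemma 1.** *Assume (7). After finitely many layers are discarded, the sum $m$ of any subfamily of the others satisfies $|m_t|\le1/2$, has spectral density $\Phi\le1/50$, and has $\operatorname{Var}\sum_{t\in R_n}m_t=o(\tau_n)$.*

*Proof.* The first two assertions follow directly from (7). A sum over $\tau_n$ sites has variance at most $\tau_n$ times the supremum of the spectral density. So for any $\varepsilon>0$, the layers outside a suitable finite set contribute at most $\varepsilon\tau_n$ to the variance.

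For a single layer, $\sum_{t\in R_n}F(t-s)$ is bounded. By the definition of a shape, it vanishes unless every $s_i$ is within a bounded distance of $0$ or $n_i$. Each fixed layer therefore contributes $O(1)$. ∎

The next step uses the classical device of prescribing correlations through a function of a Gaussian field.

**Lemma 2.** *Let $m$ be as in Lemma 1, with covariance function $c_t$. There is a centred stationary Gaussian field $G$, independent of $m$, with unit variance, spectral density in $[1/2,3/2]$, and covariances*
$$c^G_t=-\operatorname{arsinh}(4\mathrm e\,c_t),\qquad t\ne0 .$$
*The field $\eta_t=m_t+\frac12\sin G_t$ is centred, uncorrelated and bounded by one.*

*Let $Q$ be admissible, and let $\chi$ be a function of a pattern with $|\chi|\le1$ and $\mathbb E_Q\chi=0$. Given $G$ and the layers, draw the $Y_t$ independently with densities $1+\eta_t\chi$ relative to $Q$. The result is a $Q$-process satisfying (1).*

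*Proof.* We have $|\operatorname{arsinh}x-x|\le x^2$, and $\sum_tc_t^2\le50^{-2}$ by Parseval's identity. The Fourier series of $c^G$ therefore differs from $1-4\mathrm e(\Phi-c_0)$ by at most $(4\mathrm e/50)^2$. Since $|\Phi-c_0|\le1/50$, it lies in $[1/2,3/2]$, so $G$ exists. For $t\ne0$,
$$\tfrac14\mathbb E(\sin G_0\sin G_t)=\tfrac14\mathrm e^{-1}\sinh c^G_t=-c_t .$$
Thus $\eta$ is uncorrelated. For $s\ne t$, the density of $(Y_s,Y_t)$ relative to $Q\otimes Q$ is
$$\mathbb E\big[\{1+\eta_s\chi(y)\}\{1+\eta_t\chi(y')\}\big]=1 .$$
The field $G$ is mixing because $c_t^G\to0$. Both $\eta$ and $(Y_t)$ are shift-equivariant functions of $G$ and an independent i.i.d. field, so they are stationary and mixing.

It remains to prove (1). Put $T=\frac12\sum_{R_n}\sin G_t$. By Lemma 1,
$$\operatorname{Var}T=\tau_n\mathbb E\eta_0^2-\operatorname{Var}\sum_{R_n}m_t\sim\tau_n\mathbb E\eta_0^2 .$$
We use Chatterjee (2009, Theorem 2.2). For a $C^2$ function $T$, with finite fourth moment, of a Gaussian vector with covariance matrix $\Xi$, it bounds the total variation distance to the matching normal law by
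$$2\sqrt5\,\|\Xi\|^{3/2}(\mathbb E\|\nabla T\|^4)^{1/4}(\mathbb E\|\nabla^2T\|^4)^{1/4}/\operatorname{Var}T,$$
where matrix norms are operator norms. Here $\|\Xi\|\le3/2$, $\|\nabla T\|\le\sqrt{\tau_n}$ and $\|\nabla^2T\|\le1$. Together with Lemma 1, this gives $\tau_n^{-1/2}\sum_{R_n}\eta_t\to N(0,\mathbb E\eta_0^2)$.

For $v\in\mathbb R^{p+1}$ define
$$w(y)=v^\top\Big\{\sum_{u\in y}\mathbf z(u)-\int_U\mathbf z(u)\rho(u;\beta^*)\,du\Big\},\qquad\mu=\mathbb E_Q(\chi w).$$
By A4,
$$v^\top\mathbf e_n=\mu\sum_{R_n}\eta_t+\sum_{R_n}\{w(Y_t)-\mu\eta_t\}.\tag{8}$$
Given $\eta$, the terms of the last sum are independent and centred, with variances $\mathbb E_Qw^2+\eta_t\mathbb E_Q(\chi w^2)-\mu^2\eta_t^2$. As $\eta$ is bounded and mixing, the average of these variances tends in probability to $\mathbb E_Qw^2-\mu^2\mathbb E\eta_0^2$. Lindeberg's condition holds uniformly in $\eta$, because the conditional laws are dominated by $2Q$.

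The conditional characteristic function of the last sum, divided by $\sqrt{\tau_n}$, therefore converges in probability to that of a centred normal law with this variance. Hence $\tau_n^{-1/2}v^\top\mathbf e_n\to N(0,\mathbb E_Qw^2)$ for every $v$, which is (1). ∎

**Lemma 3.** *Let $E_j$ be independent events with $\sum_j\mathrm P(E_j)=\infty$, and let $E_j'\subseteq E_j$ satisfy $\mathrm P(E_j'\mid E_j)\to1$. Then almost surely infinitely many $E_j'$ occur.*

*Proof.* Since $\sum_j\mathrm P(E_j')=\infty$, the inequality of Kochen and Stone (1964) bounds the probability in question from below by
$$\limsup_{k\to\infty}\Big\{\sum_{j\le k}\mathrm P(E_j')\Big\}^2\Big/\sum_{i,j\le k}\mathrm P(E_i'\cap E_j').$$
With $s_k=\sum_{j\le k}\mathrm P(E_j)$, the numerator is asymptotic to $s_k^2$ and the denominator is at most $s_k^2+s_k$. ∎

## Appendix C. Proof of Theorem 1(ii)

The pulses are built from the kernel $1/x$, which has a bounded Fourier transform but logarithmically large one-sided sums. The same kernel underlies the classical examples of divergent orthogonal series (Kashin and Saakyan, 1989). Under stationarity all layers are present everywhere, so they must also occupy essentially different frequencies.

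**Shapes.** Let $j$ range over the powers of two under infill, and over all positive integers otherwise. Put $a=2^{4j}$, $b=2^{5j}$ and $L=2^{6j}$. For $x\in\mathbb Z$ define
$$H_j(x)=x^{-1}\mathbf 1(a<|x|\le b),\qquad\Psi_b(x)=b^{-1}\operatorname{sign}(x)\,\mathbf 1(|x|\le b).$$
The partial sums of $\sum_{x\ge1}\sin(x\omega)/x$ are uniformly bounded. This fact, the inequality $|\sin y|\le|y|$ and summation by parts give, for $|\omega|\le\pi$,
$$|\hat H_j(\omega)|\le C\min\Big(1,b|\omega|,\frac1{a|\omega|}\Big),\qquad|\hat\Psi_b(\omega)|\le C\min\Big(b|\omega|,\frac1{b|\omega|}\Big).$$
The second bound holds for every positive integer $b$. The intervals $[1/b,1/a]$ are disjoint when $j$ ranges over powers of two. Summing geometric series, we obtain
$$\sup_\omega\sum_{k\ge0}|\hat H_{2^k}(\omega)|^2<\infty,\qquad\sup_\omega\sum_{k\ge0}|\hat\Psi_{2^k}(\omega)|^2<\infty.\tag{9}$$

Let $F_j$ be the shape with factor $H_j$ in directions $0$ and $1$ and factor $\Psi_b$ in directions $2,\dots,d$, whenever these directions are growing. Then $\sum_j|\hat F_j|^2$ is bounded. Under infill this is the first bound in (9). Otherwise it follows from the second, because $d\ge2$. Let $\kappa$ be the number of factors $H_j$ in $F_j$, so that $\kappa=1,1,2$ in the three regimes.

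**Favourable sites.** Let $T_j$ be the set of sites satisfying
$$L<s_0\le2L,\qquad2b<s_1\le3b,\qquad0\le s_i<b/2\quad(i\ge2)$$
in the growing directions, and $s_i=1$ in the others. Put $V_j=|T_j|$. For $s\in T_j$ the pair $n(s)=(s_0,s_1)$ belongs to $\mathcal N$, and $V_j\le\tau_{n(s)}\le CV_j$.

Consider $\sum_{t\in R_{n(s)}}F_j(t-s)$, which factorizes over the directions. Each factor $H_j$ contributes $-\sum_{a<x\le b}1/x$, of modulus at least $j/2$. Each factor $\Psi_b$ contributes at least $1/2$. Also $\sqrt L/a=2^{-j}$ and $b^{d/2}/(ab^{d-1})\le2^{-j}$. Therefore
$$\Big|\sum_{t\in R_{n(s)}}F_j(t-s)\Big|\ge cj^\kappa,\qquad\sqrt{V_j}\,\|F_j\|_\infty\le2^{-j}.\tag{10}$$

**Rates and heights.** Let $j'$ be the index following $j$. The part of $J_\gamma(\varphi)$ between $V_j^3$ and $V_{j'}^3$ is at most
$$Cj^{\gamma-1}(j'-j)/\varphi(V_j^3)=Cj^{2\kappa}/\varphi(V_j^3).$$
Hence the numbers $x_j=\min\{1,j^{2\kappa}/\varphi(V_j^3)\}$ have an infinite sum. Choose $\varepsilon_j\in(0,1]$ tending to zero so slowly that the numbers $\alpha_j=\varepsilon_j^2x_j$ still have an infinite sum. Discard the indices with $\alpha_j<j^{-2}$, which preserves divergence. Set
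$$\nu_j=\alpha_j/V_j,\qquad h_j=(\varepsilon_j/\nu_j)^{1/2}.$$
Then $\nu_jh_j^2=\varepsilon_j$, and $h_j\|F_j\|_\infty\le j2^{-j}$ by (10). Thus (7) holds.

Let $w$ be as in (8) for the given $v$. Apply Lemmas 1 and 2 with $\chi=\frac12(\operatorname{sign}w-\mathbb E_Q\operatorname{sign}w)$. We obtain a $Q$-process satisfying (1), with $\mu=\frac12\mathbb E_Q|w|>0$.

**Large scores.** Let $T_j'\supseteq T_j$ be the set of sites $s'$ such that $s'+\operatorname{supp}F_j$ meets $R_{n(s)}\cup(s+\operatorname{supp}F_j)$ for some $s\in T_j$. Then $|T_j'|\le CV_j$. Let $E_j$ be the event that exactly one site $s$ of $T_j'$ is marked in layer $j$, and that $s\in T_j$. These events are independent. Since $\alpha_j\to0$,
$$\mathrm P(E_j)=\alpha_j(1-\nu_j)^{|T_j'|-1}\sim\alpha_j .$$

On $E_j$ put $n=n(s)$. The pulse at $s$ is retained, and no other pulse of layer $j$ meets $R_n$. By (10), for large $j$,
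$$\Big(\sum_{R_n}m_t^{(j)}\Big)^2\ge ch_j^2j^{2\kappa}=\frac{cV_jj^{2\kappa}}{\varepsilon_jx_j}\ge\frac{c\,\tau_n\varphi(\tau_n^2)}{\varepsilon_j}.\tag{11}$$
By (8),
$$v^\top\mathbf e_n-\mu\sum_{R_n}m_t^{(j)}=\mu\sum_{R_n}(m_t-m_t^{(j)})+\frac\mu2\sum_{R_n}\sin G_t+\sum_{R_n}\{w(Y_t)-\mu\eta_t\}.$$

Condition on the marks and signs of layer $j$, which determine $n$. Each of the three sums on the right then has second moment at most $C\tau_n$. For the first this follows from Lemma 1. For the second it follows from $\operatorname{Var}\sum_{R_n}\eta_t\le\tau_n$ for fixed $n$. For the third it follows from conditional independence.

By Chebyshev's inequality and (11), the conditional probability given $E_j$ that
$$(v^\top\mathbf e_n)^2\ge c\,\tau_n\varphi(\tau_n^2)/\varepsilon_j$$
tends to one. Lemma 3 yields the first assertion of the theorem. Part (i) gives $\mathbf e_n=o(\tau_n)$ almost surely, so the second assertion follows from (5). ∎

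## Appendix D. Proof of Theorem 2

All weights are non-negative. For $I\supseteq I^*$, the effective degrees of freedom equal $\operatorname{trace}(\Pi_I\mathbf S_n^{-1/2}\Sigma_n\mathbf S_n^{-1/2})$. By A1–A3, the eigenvalues of $\mathbf S_n^{-1/2}\Sigma_n\mathbf S_n^{-1/2}$ lie in $[c,C]$. The projections $\Pi_I$ increase with $I$. So for both choices of weights,
$$q_{I,n}\le C\quad(I\supseteq I^*),\qquad q_{I,n}-q_{I^*,n}\ge c\quad(I\supsetneq I^*).\tag{12}$$

(i) We claim that, for a small $c_1>0$ and all large $\tau_n$, the inequality
$$\|\mathbf e_n\|^2\le c_1\tau_n\varphi(\sqrt{\tau_n})\tag{13}$$
makes $I^*$ the unique minimizer of (2). The first coordinate of $\mathbf e_n$ is $N_n-\mathbb EN_n$. Hence (13) gives $c\tau_n\le N_n\le C\tau_n$, and so $\varphi(\sqrt{\tau_n})\le\varphi(N_n)=o(\tau_n)$.

If $I\not\supseteq I^*$, every parameter of model $I$ is at distance at least $\min_{k\in I^*}|\beta^*_k|$ from $\beta^*$. By (3), $\hat\ell_{I^*,n}-\hat\ell_{I,n}\ge c\tau_n$, which exceeds the penalty of $I^*$.

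If $I\supsetneq I^*$, then (4) gives $2(\hat\ell_{I,n}-\hat\ell_{I^*,n})\le Cc_1\varphi(N_n)$. By (12), this is less than the additional penalty when $c_1$ is small. The claim follows.

The penalty function $x\mapsto\varphi(\sqrt x)$ also has finite $J_\gamma$, by a change of variable. Theorem 1(i) therefore shows that (13) holds eventually, almost surely. For an arbitrary penalty function, (13) has probability tending to one by A3, which gives the consistency in probability mentioned in Section 6.

(ii) Let $I=I^*\cup\{k\}$. Under A4 the matrix $\mathbf S_n/\tau_n$ does not depend on $n$, and $\Pi_I-\Pi_{I^*}$ is a fixed projection of rank one. By (4), there is a fixed $v\ne0$ such that
$$2(\hat\ell_{I,n}-\hat\ell_{I^*,n})=(v^\top\mathbf e_n)^2/\tau_n+O(\|\mathbf e_n\|^3/\tau_n^2).$$
Take the process of Theorem 1(ii) for this $v$. Theorem 1(i), applied with the penalty function $1+x^{1/4}$, shows that almost surely the remainder tends to zero and $N_n\le\tau_n^2$ eventually. Hence the ratio of the left side to $\varphi(N_n)$ has upper limit $+\infty$. Since $q_{I,n}\le C$, the result follows. ∎

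## Appendix E. Proof of Theorem 3

Let $\mathcal D$ be the set of $n\in\mathcal N$ whose two coordinates are powers of two. Counting these pairs and using the monotonicity of $\varphi$, we find
$$\sum_{n\in\mathcal D}1/\varphi(\tau_n)<\infty\iff J_{\gamma'}(\varphi)<\infty.\tag{14}$$

**Proof of (i).** By A3, (14) and the Borel–Cantelli lemma, $\|\mathbf e_n\|^2=o\{\tau_n\varphi(\tau_n)\}$ almost surely along $\mathcal D$. The argument following (13), with the penalty $\varphi(\tau_n)$, gives strong consistency.

For the sensitivity, put $y=\{\varphi(\tau_{n'})/\tau_{n'}\}^{1/2}$ and $M'=2^{-(d+1)/2}M$. On $\mathcal P(K)$, the event $\|\mathbf e_{n'}\|\le\tau_{n'}y$ has probability at least $1-K/\varphi(\tau_{n'})$. If $|\beta_k^*|\ge M\{\varphi(\tau_n)/\tau_n\}^{1/2}$, then $|\beta_k^*|\ge M'y$.

Take $M$ so large that $cM'>1$, with $c$ as in (3). On the above event, once $M'y\le1$, every model $I$ omitting $k$ satisfies
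$$\hat\ell_{I,n'}\le\ell_{n'}(\beta^*)-M'(cM'-1)\varphi(\tau_{n'}).$$
If also $2M'(cM'-1)>p+1$, then $I^*$ beats every such model, so $k\in\hat I_n$.

The same computation with $n'=n$ and $\varphi=\log$ applies to BIC and CBIC. Indeed, on this event their penalty for $I^*$ is at most $C\log\tau_n$, by (12).

**Proof of (ii).** We construct a process that occasionally imitates, on the whole of $R_n$, an alternative with $g\equiv1$.

*Perturbing one cell.* Write $\rho=\rho(\cdot\,;\beta^*)$ and $\lambda=\int_U\rho$. For a bounded function $\psi_1$ on $U$ and a bounded symmetric function $\psi_2$ on $U^2$, define a function $\chi[\psi_1,\psi_2]$ of a pattern by
$$\{u,u'\}\mapsto\mathrm e^\lambda\psi_2(u,u'),\qquad\{u\}\mapsto\mathrm e^\lambda\Big\{\psi_1(u)-\int_U\psi_2(u,u')\rho(u')\,du'\Big\}.$$
It is zero on patterns with three or more points, and its value at the empty pattern is chosen to make its $Q$-mean zero. The map $(\psi_1,\psi_2)\mapsto\chi[\psi_1,\psi_2]$ is linear and bounded for the supremum norms.

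For $Y\sim Q$, the expectations of this function at $Y\cup\{u\}$ and $Y\cup\{u,u'\}$ are $\psi_1(u)$ and $\psi_2(u,u')$. By the Slivnyak–Mecke formula, the density $1+\chi[\psi_1,\psi_2]$, when non-negative, defines a law with intensity $\rho(1+\psi_1)$ and second-order product density $\rho(u)\rho(u')\{1+\psi_2(u,u')\}$.

Put
$$\chi_\delta=\chi\big[\mathrm e^{\delta z_k(u)}-1,\ \mathrm e^{\delta z_k(u)+\delta z_k(u')}-1\big],\qquad\dot\chi=\chi\big[z_k(u),\ z_k(u)+z_k(u')\big].$$
For small $\delta$, the density $1+\chi_\delta$ defines a law with $g\equiv1$ and intensity $\rho\,\mathrm e^{\delta z_k}$. Moreover,
$$\|\chi_\delta-\delta\dot\chi\|_\infty\le C\delta^2.\tag{15}$$
Let $\Lambda=2\|\dot\chi\|_\infty$, which is positive by A1, and set $\chi=\dot\chi/\Lambda$.

*The process.* We index the layers by the $n\in\mathcal D$ with $\varphi(\tau_n)\le\tau_n^{1/3}$. Since $\sum_{\mathcal D}\tau_n^{-1/3}<\infty$, the series in (14) still diverges over these $n$. Choose $\varepsilon_n\to0$ such that the numbers $\alpha_n=\varepsilon_n/\varphi(\tau_n)$ lie in $(0,1)$ and have an infinite sum.

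Let $M$ be the sensitivity constant of the rule, and put
$$\delta_n=M\{\varphi(\tau_n)/\tau_n\}^{1/2},\qquad\nu_n=\alpha_n/\tau_n .$$
Let $F_n$ be the shape with factor $\Psi_{2n_i}$ in each growing direction $i$. Choose $h_n$ so that $h_n\|F_n\|_\infty=\Lambda\delta_n$. Then $h_n\le C\delta_n\tau_n$, so $\nu_nh_n^2\le C\varepsilon_n$. Also $\delta_n\le M\tau_n^{-1/3}$ is summable, and $\sum_n|\hat F_n|^2$ is bounded by (9). Thus (7) holds. Lemmas 1 and 2, with the above $\chi$, give a $Q$-process satisfying (1). Denote its law by $\mathrm P$.

Let $T_n$ be the set of sites with $-n_i<s_i\le0$ in the growing directions and $s_i=1$ in the others, so that $|T_n|=\tau_n$. Let $T_n'$ be the set of sites whose translate of $\operatorname{supp}F_n$ meets that of some site in $T_n$, so that $|T_n'|\le C\tau_n$. Let $E_n$ be the event that exactly one site of $T_n'$ is marked in layer $n$, that it lies in $T_n$, and that its sign is positive. These events are independent, and $\mathrm P(E_n)\sim\alpha_n/2$.

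On $E_n$, layer $n$ equals $\Lambda\delta_n$ throughout $R_n$. Put $m'=m-m^{(n)}$. Conditioning on $E_n$ does not alter the law of $(m',G)$. Given $E_n$ and $(m',G)$, the observed cells are independent with densities
$$1+\delta_n\dot\chi+(m_t'+\tfrac12\sin G_t)\chi.\tag{16}$$

*The alternative.* Let $G'$ be the Gaussian field that Lemma 2 associates with $m'$. Define $\mathrm P_n'$ by giving all cells, conditionally independently, the densities
$$1+\chi_{\delta_n}+(m_t'+\tfrac12\sin G_t')\chi.\tag{17}$$
For large $\tau_n$, both (16) and (17) are at least $1/4$.

The field $m'+\frac12\sin G'$ is stationary, centred and uncorrelated. Under $\mathrm P_n'$ the cells are therefore stationary and pairwise independent, with marginal density $1+\chi_{\delta_n}$. Hence $\mathrm P_n'$ belongs to $\mathcal P$ and has $g\equiv1$. Its parameter is $\beta^*$ with the $k$th coordinate replaced by $\delta_n$. The sensitivity assumption gives
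$$\mathrm P_n'(k\in\hat I_n)\to1 .$$

*Comparison on $R_n$.* We pass from (16) to (17) in two steps. First replace $\delta_n\dot\chi$ by $\chi_{\delta_n}$. By (15), the conditional Kullback–Leibler divergence is at most $C\delta_n^4$ per cell. The total is at most $C\tau_n\delta_n^4=O(\tau_n^{-1/3})$.

Next replace $G$ by $G'$. The function $\operatorname{arsinh}$ is 1-Lipschitz, so each covariance changes by at most
$$4\mathrm e\operatorname{Var}m_0^{(n)}\le C\nu_n\tau_n\delta_n^2\le C\varepsilon_n/\tau_n .$$
The two covariance matrices on $R_n$ thus differ by at most $C\varepsilon_n$ in Frobenius norm. Their eigenvalues lie in $[1/2,3/2]$, so the divergence between the two Gaussian vectors is at most $C\varepsilon_n^2$.

By data processing and Pinsker's inequality, the laws of $(Y_t)_{t\in R_n}$ under $\mathrm P(\cdot\mid E_n)$ and $\mathrm P_n'$ are at total variation distance $o(1)$. Consequently $\mathrm P(k\in\hat I_n\mid E_n)\to1$, and Lemma 3 completes the proof. ∎
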